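# Constant-Width Transformers are Efficient Compilers at Any Nesting Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhai, Zhou, Zhang and Du (2024) showed that hard-attention transformers can perform abstract syntax tree (AST) construction, symbol resolution and type analysis for the C-like language Mini-Husky. Their width and number of layers are $O(\log L+D+H)$ for programs of length $L$, AST depth $D$ and type-inference depth $H$. We remove the dependence on $L$ and $D$. One single-head transformer of constant width and constant depth, working with $O(\log L)$-bit numbers, builds the AST and resolves the symbols of every program. Type analysis is done by repeating one fixed block, so the number of parameters is an absolute constant. For every program, $O(H)$ repetitions suffice. When each struct field name is declared with boundedly many types, $O(\log H)$ suffice. Under the one-versus-two-cycles conjecture, this logarithmic bound is optimal even among much wider transformers.

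## 1 Introduction

A language model that reads code must recover its tree structure, connect names to definitions, and keep track of types. Zhai et al. (2024) formalized these three tasks and gave transformer constructions for them. Their constructions process the syntax tree one level at a time. They are therefore small only for shallow programs, and a larger network is needed whenever the length or the nesting grows.

We show that neither length nor nesting has to be paid for in width or layers. The table compares the bounds, which hold for the same architecture. In informal bounds, $H$ is taken to be at least $2$.

| Task | Zhai et al.: width and layers | Our width | Our layers |
|---|---|---|---|
| AST construction | $O(\log L+D)$ | $O(1)$ | $O(1)$ |
| Symbol resolution | $O(\log L+D)$ | $O(1)$ | $O(1)$ |
| Type analysis, boundedly many types per field name | $O(\log L+D+H)$ | $O(1)$ | $O(\log H)$ |
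| Type analysis, all programs | $O(\log L+D+H)$ | $O(1)$ | $O(H)$ |

The third row includes programs without field accesses. This is the case worked out in their Appendix H, which omits struct fields.

**Technical Challenges and Our Technique.** There are three obstacles.

- **Nesting.** We cannot walk up or down the tree. We compute the extent of each node directly from the tokens and recover ancestors by counting intervals.
- **Shadowing.** A token cannot store its list of enclosing blocks. We sort scope boundaries by name, which turns symbol resolution into one bracket-matching problem.
- **Field access.** The type of `x.f.g` is the state of an automaton whose transition table is part of the input. We compose pieces of this table, spreading them over the token positions to keep the width constant.

All three solutions use one primitive: an exact sum over the positions that have a given key. We implement it in two layers whose weights do not depend on $L$.

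**Contributions.**

- **Parsing and resolution at constant size**, with no bound on length or nesting (Theorems 1 and 2).
- **Type analysis with constantly many parameters**, including struct fields, with exponentially fewer layers in $H$ in the cases described above (Theorem 3).
- **A matching conditional lower bound** for the whole range of $H$ (Theorem 4).

## 2 Related Work

**Expressive Power of Transformers.** The closest work is Zhai et al. (2024), and we know of no later improvement for their tasks. Matching brackets by their depth appears in Yao et al. (2021) and Weiss et al. (2021). Jerad et al. (2026) recognize all context-free languages with $O(\log L)$ looped layers and $O(L^6)$ padding tokens. Ito et al. (2026) evaluate fully parenthesized expressions with a fixed transformer variant, using one iteration per nesting level. Our parser uses neither loops nor padding.

Sanford et al. (2024) follow $k$ pointers with constant width and $O(\log k)$ layers. They also prove a conditional lower bound when $k$ is polynomial in the length. Theorem 4 adapts their simulation argument and adds an amplification step similar in spirit to that of Behnezhad et al. (2019). Liu et al. (2023) simulate a fixed automaton in logarithmic depth.

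**Parallel Compilation.** Our algorithms draw on classical ideas: programming with scans (Blelloch, 1989), parsing by bracket matching (Bar-On and Vishkin, 1985), pointer doubling (Wyllie, 1979), and composition of transition tables (Ladner and Fischer, 1980). Hsu (2019) builds a compiler for a lexically scoped language from array operations. Our task is to get by with a constant number of such operations and to realize each with fixed weights.

**DSLs for Transformers.** As with RASP (Weiss et al., 2021) and Cybertron (Zhai et al., 2024), we argue through an intermediate language. Counting by a tie with the start token comes from RASP. Look-up by maximizing a quadratic is used by Barceló et al. (2024) and Strobl et al. (2025). Looping with a program counter is used by Giannou et al. (2023).

## 3 Preliminaries

We use the architecture of Zhai et al. The program occupies positions $1,\dots,L$, and position $0$ holds a start token.

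**Attention.** Let $Q_p,K_p,V_p$ be linear images of the state $X_p\in\mathbb R^d$. At position $p$, a head returns the average of $V_u$ over all $u$ that maximize
$$Q_p^\top K_u+\lambda_1(u-p)+\lambda_2\mathbf 1_{u>p}.$$
A layer has at most $d$ heads, whose outputs are combined linearly.

**Encoder-Only Transformer.** Each layer adds the attention output to the state. It then adds the output of a position-wise ReLU network with $2d$ hidden units. There is no layer normalization. For an encoder $\mathcal B$, we write $\mathcal B^t$ for its $t$-fold composition, which has the same parameters.

**Inputs and Precision.** As in Zhai et al., the input is tokenized and interned. Each token has a kind from a finite set, and identifiers and literals also have a number $x\in\{1,\dots,L\}$. For other tokens $x=0$. The input vector at $p$ consists of the one-hot kind, $(x,x^2,p,p^2)$, and zeros. Outputs are read from designated coordinates.

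An encoder has *precision* $b$ if, on the inputs considered, all entries of its states, value vectors and head outputs are fractions with numerator and denominator bounded by $2^b$ in absolute value.

## 4 Programming Language Processing in Mini-Husky

Mini-Husky has operators, calls, blocks, `let`, `if`/`else`, and definitions of functions, structs and enums. Its published grammar is ambiguous, and some typing rules are left open. Appendix B fixes these details. Our proofs work for any fixed precedence table and any typing rules of the form below. As in the earlier theorems, inputs are syntactically valid.

**Abstract Syntax Tree Construction.** Each node is stored at its own token. The output there is the node's kind, its parent, its rank among its siblings, and its first three children.

**Symbol Resolution.** An identifier that introduces a name is a *binder*. It has a *scope*, which is an interval of positions. Every other identifier is a *use*. A use resolves to the binder of the same name with the smallest scope containing it, and ties go to the later binder. If there is no such binder, the output is an error.

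**Type Analysis.** Each node $v$ receives a type $\tau(v)$, possibly the unknown type $\bot$, by one of four rules.

- *Given:* $\tau(v)$ is a local function of $v$, as for literals, annotated variables and calls.
- *Child:* $\tau(v)=\tau(e)$ for a designated child $e$, as for parentheses and arithmetic.
- *Variable:* $v$ is a use bound by an unannotated `let x = e`, and $\tau(v)=\tau(e)$.
- *Field:* $v$ is `e.f`, and $\tau(v)$ is the declared type of field `f` in $\tau(e)$, or $\bot$ if there is none.

A *local* function uses boundedly many look-ups in the resolved tree; Appendix B lists the permitted look-ups. The choice of rule and of $e$ is local. The output at $v$ is its type error, if any, which is a local function of the tree and of $\tau$. Literals have fixed types, as in Appendix H of Zhai et al.

## 5 Expressive Power of Constant-Width Transformers as Compilers

All encoders in this section have one head and precision $O(\log L)$. Their weights depend only on the language.

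### 5.1 Abstract Syntax Tree Construction

**Theorem 1.** *There is an encoder of constant width and constant depth that maps every Mini-Husky program to its AST.*

*Proof Sketch.* An operator's subtree extends to the nearest weaker operators at the same bracket depth. Counting the subtrees that cover a node gives its depth in the tree. Its parent is then the nearest node one level higher, either on the left or on the right. The full proof is in Appendix C.

### 5.2 Symbol Resolution

**Theorem 2.** *There is an encoder of constant width and constant depth that maps every Mini-Husky program to its symbol resolution.*

*Proof Sketch.* Give each scope an opening and a closing bracket. Sort the brackets and the uses by name, and then by position. The result is well nested, and each use belongs to the innermost pair around it. The full proof is in Appendix D.

### 5.3 Type Analysis

**Definition 1.** The *chain* of a node is obtained by passing from $v$ to $e$ in the rules above until a Given node is reached. For a program, let

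- $H$ be the largest total number of Variable and Field steps on a chain;
- $F\le H$ be the largest number of Field steps on a chain;
- $A\le L$ be the number of field accesses;
- $m\ge1$ be the largest number of different types declared for one field name, with $m=1$ if there are no fields.

Child steps are not counted. Round-by-round inference needs a round for each counted step, so $H$ is at most the number of rounds, which is the measure of Zhai et al.

**Theorem 3.** *There are an encoder $\mathcal B$ of constant width and constant depth, and a constant $C$, such that $\mathcal B^t$ maps a Mini-Husky program to its type errors whenever*
$$t\ \ge\ C\Big(\log(H+2)+\min\big\{F,\ \lceil Am/L\rceil\log(F+2)\big\}\Big).$$

Thus $O(\min\{H,\ m\log H\})$ layers always suffice, whatever the length and nesting. The bound is $O(\log H)$ if $Am=O(L)$, and in particular if $m$ is bounded. Any program can be made to satisfy $Am\le L$ by appending at most quadratically many semicolons.

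*Proof Sketch.* All runs of Child steps are contracted at once. Pointer doubling then removes the Variable steps. Each field access acts as a table with $m$ entries, so about $L/m$ accesses fit in the sequence at a time and can be composed by doubling. The full proof is in Appendix E.

### 5.4 Proof Vehicle: Keyed-Sum Programs

A *keyed-sum program* has finitely many *registers*. Each is an array indexed by $1,\dots,L$ with entries in $\{0,\dots,L\}$. Initially the registers hold the position $p$, the token data, or zero. Let $\operatorname{clip}(z)=\min\{L,\max\{0,z\}\}$. There are three instructions, each executed at all $p$ simultaneously:

1. $y_p\leftarrow\operatorname{clip}\big(c_0+\sum_i c_ix^{(i)}_p\big)$, with fixed integers $c_i$.
2. $y_p\leftarrow\lfloor x_p/(x'_p+1)\rfloor$.
3. $y_p\leftarrow\operatorname{clip}\big(\sum_{u:\,k_u=q_p}x_u\big)$, where the key $k$ and the query $q$ are tuples of registers. The sum may be restricted to $u\le p$.

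A program may also jump according to whether a register is identically zero. A *routine* is a fixed program without jumps.

**Proposition 1.** *For every keyed-sum program there is a single-head encoder $\mathcal B$, independent of $L$, with the following property. If the program halts within $t$ steps, then $\mathcal B^t$ outputs its final registers, using precision $O(\log L)$. In particular, every routine is computed by an encoder of constant width and depth.*

The proof is in Appendix A.

## 6 A Lower Bound for Type Analysis

In massively parallel computation (MPC), machines alternate between arbitrary local computation and rounds of communication. In each round a machine sends and receives no more than its memory holds. Words have $O(\log N)$ bits. We use the following standard conjecture, in the form stated by Sanford et al. (2024).

**Conjecture (one versus two cycles).** Fix $\delta<1$. With polynomially many machines of $O(N^\delta)$ words each, distinguishing one $N$-cycle from two $(N/2)$-cycles requires $\Omega(\log N)$ rounds.

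**Theorem 4.** *Assume the conjecture. There is a constant $D_0$ such that the following holds for every fixed $\varepsilon\in(0,1)$, all large $L$, and $2\le H\le L$. Suppose an encoder with $t$ layers, width $d$ and precision $b\ge1$ satisfies $db\le L^{1-\varepsilon}$. If it performs type analysis on all length-$L$ programs with AST depth at most $D_0$, inference depth at most $H$ and no field accesses, then $t+1=\Omega_\varepsilon(\log H)$.*

The proof is in Appendix F. Under the conjecture, the optimal depth for bounded $m$ is therefore $\Theta(\log H)$.

## 7 Conclusion

A fixed transformer parses and resolves Mini-Husky programs of every length and nesting depth. The depth needed for type analysis is governed by chains of inferred types, and for bounded $m$ our logarithmic bound is conditionally optimal. It remains open whether $O(\log H)$ layers suffice at constant width and without padding when $Am$ is much larger than $L$.

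## Appendix A: Keyed-Sum Programs

Data from a fixed finite set are always stored as bits.

**Lemma 1.** *There are routines for the following tasks.*

*(a) Position-wise comparisons, Boolean operations and case distinctions.*

*(b) Given marked positions with keys, and a query at each $p$: counting the marked positions that match, either in total or up to $p$; and reading the registers of the $j_p$-th match, or of the nearest match on either side of $p$. A missing match returns $0$.*

*(c) Sorting $L$ records lexicographically, where a record is a fixed tuple of registers.*

*Proof.* (a) We have $\mathbf 1_{x\le y}=\operatorname{clip}(1-\operatorname{clip}(x-y))$. On bits, negation is $1-x$ and conjunction is $\operatorname{clip}(x+y-1)$. For a bit $\beta$, the product $\beta_px_p$ is the keyed sum with key $(u,\beta_u)$ and query $(p,1)$. Such products give case distinctions.

(b) Append the mark to the key and $1$ to the query. Summing ones counts the matches. Summing a register reads it when the match is unique. In particular, using the position as key reads from any computed position.

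A count up to $u$ gives each marked $u$ its rank among the marked positions with its key. Appending this rank to the key makes the $j$-th match unique. The count up to $p$, the total count, and whether $p$ itself matches determine the existence and ranks of the nearest matches.

(c) To sort stably by one register $a$, let position $j$ count the $u$ with $a_u=j-1$. A prefix sum gives $P_j=|\{u:a_u<j\}|$, and we put $P_0=0$. The record at $u$ belongs at position
$$P_{a_u}+|\{u'\le u:a_{u'}=a_u\}|.$$
Each position reads its new record using this number as the key. Apply this to the components of the record from last to first. ∎

*Proof of Proposition 1.* Let $s_p=\mathbf 1_{p=0}$ and $e_p=1-s_p$. Both are linear in the one-hot kind, and so is the constant $1=s_p+e_p$. We maintain the following invariant between instructions: each register is stored together with its square, all registers vanish at position $0$, and four scratch coordinates are zero. The position and kind registers are never overwritten.

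Since $z=\operatorname{ReLU}(z)-\operatorname{ReLU}(-z)$, a feed-forward sublayer can apply any linear map to the state.

*Rounding layer.* Let $\alpha_p$ and $\beta_p>0$ be linear in $X_p$. The score
$$2\alpha_pu-\beta_pu^2=-\beta_p(u-\alpha_p/\beta_p)^2+\alpha_p^2/\beta_p$$
is bilinear in $X_p$ and $X_u$. It is maximized by the $u\in\{0,\dots,L\}$ nearest to $\alpha_p/\beta_p$, which will be unique in every use below. The head copies $(u,u^2)$ to scratch. The feed-forward sublayer moves this pair to $(y_p,y_p^2)$ and clears all scratch coordinates.

*Instruction 1.* Round with $\alpha_p=c_0e_p+\sum_ic_ix_p^{(i)}$ and $\beta_p=1$.

*Instruction 2.* Round with $\alpha_p=x_p-x'_p/2$ and $\beta_p=x'_p+1$. The ratio differs from $\lfloor x_p/(x'_p+1)\rfloor$ by at most $x'_p/(2x'_p+2)<1/2$.

In both cases $\alpha_0=0$, so $y_0=0$.

*Instruction 3.* Put $\mu=1$ if the sum is restricted to $u\le p$, and $\mu=0$ otherwise. Use the score
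$$-e_u\|q_p\|^2+2q_p^\top k_u-\|k_u\|^2-s_pe_u-\mu\mathbf 1_{u>p}.$$
This has the permitted form because squares are stored. It equals $0$ for $u=0$. For $u\ge1$ it equals $-\|q_p-k_u\|^2-s_p-\mu\mathbf 1_{u>p}\le0$.

So for $p\ge1$ the maximizers are position $0$ and the $c$ positions in the required sum $S$. For $p=0$ the only maximizer is $0$, and we put $c=S=0$. Averaging $(x_u,s_u)$ writes
$$(\alpha_p,\beta_p)=\Big(\frac S{c+1},\ \frac1{c+1}\Big)$$
to the other two scratch coordinates. A rounding layer now returns $\operatorname{clip}(S)$.

This compiles every routine. All state entries, values and head outputs have numerator at most $L^2$ and denominator at most $L+1$.

*Jumps.* Store the current line of the program in bits at every position $p\ge1$, with all zeros denoting the first line. One step of the program is then a routine. It evaluates every instruction into a temporary register, keeps the result of the current line by Lemma 1(a), and updates the line. A sum with an empty key evaluates a jump condition. Every instruction is defined on all register contents, so evaluating inactive lines is harmless. After halting, the routine leaves the program's registers unchanged. Let $\mathcal B$ be the encoder for this routine. ∎

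## Appendix B: Mini-Husky Details

**Syntax.** Fix precedence levels $1,\dots,K$, from weakest to strongest, each designated *left* or *right*. An operator's token kind determines its level and whether it is prefix, binary or suffix. One left level $\gamma$ also contains calls. A program is a List in the following grammar.

```
List   ::= Item*
Item   ::= E_1 | E_1 sep | sep                     (sep is , or ;)
Group  ::= ( List ) | [ List ] | Block
Block  ::= { List }
E_l    ::= E_(l+1) | E_l bin_l E_(l+1) | E_l suf_l   (l left)
E_l    ::= E_(l+1) | E_(l+1) bin_l E_l | pre_l E_l   (l right)
E_γ    ::= E_γ Group                                 (call)
E_(K+1)::= literal | ident | Group | if E_1 Block
         | fn ident E_1 Block | struct ident Block | enum ident Block
```

Here `let`, `return` and `assert` are prefix operators of the right level $1$, and `else` is a binary operator of the right level $K$. The tokens `=`, `:`, `->` and `.` are binary operators, with `=` weaker than `:` and with `.` at level $\gamma$. The modifiers `pub` and `mut` do not affect the tasks and are dropped.

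We reserve the word *keyword* for `if`, `fn`, `struct` and `enum`. The `{` of a keyword's Block is its *body brace*, and the tokens strictly between the two form its *header*. Three conventions remove the remaining ambiguity.

- **(C1)** A header contains `{` only within its own parentheses or square brackets.
- **(C2)** The callee of a call does not end in `}`.
- **(C3)** An item without a separator is either last in its list, or ends in `}` and is followed by an item other than a bare separator.

Conditions (C1) and (C2) can always be met by adding parentheses.

Literals, identifiers, operators, separators and keywords carry their own AST nodes. A group is stored at its right delimiter. A call is stored at the left delimiter of its argument group, which we call a *call delimiter* and treat as an operator of level $\gamma$. We omit the auxiliary node by which Zhai et al. join a function's signature to its body. Top-level items have parent $0$. The *span* of a node is the interval of tokens derived by its production.

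**Scopes.** Regard the whole program as an outermost block. There are three kinds of binder.

- The identifier after `fn`, `struct` or `enum` has the innermost enclosing block as its scope.
- A parameter `x: T` has the function's body as its scope.
- The variable of a `let` has a scope running from just after the span of the `let` to the end of the innermost enclosing block.

Resolutions computed for field labels and variant names are ignored.

**Types.** A type is $\bot$, a built-in or user-defined name `T`, `Option[T]` or `Vec[T]`. Type arguments are written in call syntax. A type fits in constantly many registers.

A function of a node is *local* if it is computed by boundedly many comparisons, case distinctions and look-ups of the following data:

- a node's kind, name, parent, sibling rank, number of children, or $j$-th child for a computed $j$;
- a node's binder or enclosing function;
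- the first declaration of a given field name in a struct of a given name.

In Mini-Husky, the Child rule applies to arithmetic operators and `else`, which take their first operand, and to `if`, which takes its body. It also applies to a parenthesis or brace group whose last item has no separator, which takes that item. All nodes not covered by the Child, Variable or Field rules are Given.

Arguments are checked against parameter types, initializers against annotations, and returned values against return types. A mismatch reports the expected and the actual type. Access to a missing field is also an error. All these checks are local once $\tau$ is known.

## Appendix C: Transformer AST Proof

We give a routine, so that Theorem 1 follows from Proposition 1. Every count and search below is an instance of Lemma 1(b).

**Step 1: delimiters and headers.** Let $\delta(p)$ be the number of left delimiters before $p$ minus the number of right delimiters at or before $p$. Paired delimiters have equal $\delta$, and all tokens between them have larger $\delta$. So each delimiter finds its partner by a nearest-match search.

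By (C1), a keyword's body brace is the next `{` with the same $\delta$. A position learns whether it is a body brace by counting the keywords that point to it. Now compute
$$\Delta(p)=\delta(p)+\#\{\text{keywords before }p\}-\#\{\text{body braces at or before }p\}.$$
This is the number of group interiors and headers containing $p$.

**Step 2: expressions.** A *full expression* is an $E_1$ occurring directly in an Item or a header. A *title* is an identifier directly after `fn`, `struct` or `enum`. Apart from titles and body braces, call a token

- *initial* if it is a literal, identifier, left delimiter, prefix operator or keyword;
- *final* if it is a literal, identifier, right delimiter or suffix operator.

Every expression starts with an initial token and ends with a final one. We claim:

1. A left delimiter other than a body brace is a call delimiter exactly when it follows a final token other than `}`.
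2. A token starts a full expression exactly when it is initial and either is at position $1$ or follows a left delimiter, a separator, `}`, `if` or a title.
3. A token ends a full expression exactly when it is final and either is at position $L$ or precedes a right delimiter, a separator, a body brace or the start of a full expression.

Indeed, in the grammar an initial token has one of three roles. It may start an operand directly after a prefix or binary operator. It may be a call delimiter, and then by (C2) it follows a final token other than `}`. Or it may start a full expression, and then by (C3) its predecessor is as listed in claim 2. These three sets of predecessors are disjoint, which proves claims 1 and 2.

A final token that does not end a full expression is followed by a binary operator, a suffix operator or a call delimiter. One that does end a full expression is followed as listed in claim 3. These cases are again disjoint.

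The *own tokens* of a full expression $e$ are those outside the group interiors and headers within $e$. They share one value of $\Delta$, and the other tokens of $e$ have larger values. They include both ends of $e$ and no token of a nested full expression. Hence each own token finds the ends of $e$ as the nearest start and end marks with its value of $\Delta$.

**Step 3: spans.** A leaf spans itself. A group extends between its delimiters. A keyword extends to the partner of its body brace. A separator spans itself together with the full expression, if any, that ends just before it.

For operators, fix a full expression $e$ and do not descend into its groups or headers. Call an occurrence of $E_\ell$ *maximal* if it is $e$ itself or a child of an $E_{\ell-1}$. A maximal $E_\ell$ expands as
$$E_{\ell+1}\,(\mathrm{bin}_\ell\,E_{\ell+1}\mid\mathrm{suf}_\ell\mid\mathrm{Group})^*\qquad\text{or}\qquad(E_{\ell+1}\,\mathrm{bin}_\ell\mid\mathrm{pre}_\ell)^*\,E_{\ell+1},$$
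for left and right levels respectively. Groups occur here only when $\ell=\gamma$.

The own operators inside an $E_\ell$ have level at least $\ell$. By induction on $\ell$, the displayed forms show that each side of a maximal $E_\ell$ either reaches an end of $e$ or is adjacent to an own operator of level below $\ell$. This determines the span of an operator $v$ of level $\ell$.

- **Left level.** The span starts just after the nearest own operator on the left of level $<\ell$. If $v$ is binary, it ends just before the nearest own operator on the right of level $\le\ell$. A suffix ends at $v$, and a call ends at the partner of $v$.
- **Right level.** The span ends just before the nearest own operator on the right of level $<\ell$. If $v$ is binary, it starts just after the nearest own operator on the left of level $\le\ell$. A prefix starts at $v$.

When there is no such operator within $e$, the span reaches the corresponding end of $e$. Altogether this takes $O(K)$ searches with key $\Delta$.

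**Step 4: ancestors.**

**Lemma 2.** *Given the spans and any marked set of nodes, a routine finds the nearest marked proper ancestor of every node.*

*Proof.* Let $J_v$ be the span of $v$, with the left delimiter removed if $v$ is a group. The removal excludes the call whose argument group is $v$. Thus a node $u$ lies in $J_v$ exactly when $u=v$ or $u$ is a descendant of $v$.

At each position, count the marked $v$ for which $J_v$ starts there, and those for which it ends there. Prefix sums then give
$$n(u)=|\{v\text{ marked}:u\in J_v\}|.$$
A node $u$ has $k=n(u)-\mathbf 1_{u\text{ marked}}$ marked proper ancestors. Suppose $k\ge1$, and let $w$ be the nearest one. Then $n(w)=k$, and every other marked node in $J_w$ has a larger count.

The interval $J_w$ contains both $u$ and $w$. So $w$ is the nearest marked node with count $k$ on one side of $u$. Search both sides and keep the candidate whose interval contains $u$. Only one can qualify, because distinct marked ancestors have distinct counts. ∎

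Marking all nodes gives the parents. Siblings have disjoint spans, so a count keyed by the parent gives their ranks. Lemma 1(b) then gives the $j$-th child of any node. This proves Theorem 1. ∎

## Appendix D: Transformer Symbol Resolution Proof

Binders are recognized by bounded look-ups in the AST, and Lemma 2 finds enclosing blocks. So a routine computes all scopes. Discard the empty ones.

**Any two scopes are nested or disjoint.** Each scope is a suffix of an associated block. The claim is clear if the two blocks are equal or disjoint.

Otherwise one block $B'$ lies properly inside the other, $B$. The scope associated with $B$ is either all of $B$ or starts just after a `let` whose innermost block is $B$. In the second case $B'$ does not contain that `let`, so it lies inside the span of the `let` or is disjoint from it. In every case $B'$ lies entirely inside or entirely outside the scope. This proves the claim.

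**Events.** A binder at position $v$ with name $x$ and scope $[l,r]$ creates two records,
$$(x,\ l,\ \mathsf{open},\ L-r,\ v)\qquad\text{and}\qquad(x,\ r,\ \mathsf{close},\ 0,\ 0).$$
A use of $x$ at $p$ creates $(x,p,\mathsf{use},0,0)$.

Each binder has its own accompanying token that is not an identifier: its keyword, its `let`, or its parameter colon. Hence there are at most $L$ records. By Lemma 1(b), we can place the three kinds of record in consecutive ranges of positions. Sort them lexicographically, with $\mathsf{open}<\mathsf{use}<\mathsf{close}$ and unused positions last.

**Correctness of the order.** A use of $x$ at $p$ lies between a binder's two records exactly when the binder has name $x$ and $l\le p\le r$. The scopes of these binders are nested. By the sort order, the one opened last has the smallest scope and is the latest among those with that scope. It is therefore the required binder.

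The open and close records form a well-nested bracket sequence. To see this, suppose $[l',r']$ opens after $[l,r]$ opens and before $[l,r]$ closes. Then the names agree and $l\le l'\le r$. If $l<l'$, the claim above gives $r'\le r$. If $l=l'$, the sort order gives $r'\le r$. Close records with equal name and endpoint are identical, so we may regard them as occurring in reverse order of opening.

**Look-up.** Let the *height* of a record be the number of opens minus the number of closes up to and including it. A use of height $0$ is unresolved. For any other use, the innermost enclosing bracket is the nearest open record on its left with the same height. That record contains the binder's position. Finally, each original position $p$ reads its answer using the key $(p,\mathsf{use})$.

To distinguish the error "not yet declared", repeat the routine with each `let` scope enlarged to its whole block, and consult the result for uses that were unresolved. Proposition 1 now gives Theorem 2. ∎

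## Appendix E: Transformer Type Checking Proof

Run the routines of Appendices C and D. Lemma 2 finds enclosing functions, and Lemma 1(b) performs all other permitted look-ups. So every local function is computed by a routine. In particular, we know each node's rule and the types of the Given nodes.

Each step of a chain passes to a child or to an initializer that ends earlier. Thus chains terminate, and the right end of the span never increases along a chain.

**Step 1: Child steps.** The Child edges split the AST into disjoint downward paths, some consisting of a single node. Mark the top of each path, that is, each node which is not the designated child of a Child node. By Lemma 2, every node finds the top of its path.

The bottom is the only node on the path whose rule is not Child. Using the top as a key, every node $v$ reads the bottom $\operatorname{bot}(v)$. This step is a routine.

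**Step 2: Variable steps.** Set
$$\rho(v)=\begin{cases}v&\text{if $v$ is Given or Field},\\ \operatorname{bot}(v)&\text{if $v$ is Child},\\ \operatorname{bot}(e)&\text{if $v$ is Variable with initializer }e.\end{cases}$$
At most $H+1$ applications of $\rho$ lead to the first Given or Field node on a chain. Repeat $\rho\leftarrow\rho\circ\rho$ until nothing changes. After $O(\log(H+2))$ steps, $\rho(v)$ is that node, and $\tau(v)=\tau(\rho(v))$.

**Step 3: field tables.** Mark the first field declaration for each pair of field name and type. Rank the marked declarations having the same field name. This enumerates the distinct types of each field name $f$ as $T(f,1),T(f,2),\dots$. Put $T(f,j)=\bot$ for all other $j$, including $0$. The number $m$ is the number of ranks that occur, or $1$ if none do, and is obtained by counting.

For a type $S$, let $\operatorname{code}(S,f)$ be the index in this enumeration of the type of field $f$ in $S$. Let it be $0$ if $S$ has no such field, in particular if $S=\bot$. Both $T$ and $\operatorname{code}$ are evaluated by routines.

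For an access $v=e.f_v$, it suffices to find
$$c(v)=\operatorname{code}(\tau(e),f_v),$$
because $\tau(v)=T(f_v,c(v))$. Call $v$ *solved* once $c(v)$ is known.

Put $\pi(v)=\rho(e)$. If $\pi(v)$ is Given, solve $v$ immediately. Otherwise $\pi(v)$ is an access, and
$$c(v)=g_v\big(c(\pi(v))\big),\tag{1}$$
where $g_v(j)=\operatorname{code}\big(T(f_{\pi(v)},j),f_v\big)$. The function $g_v$ maps $\{0,\dots,m\}$ to itself and fixes $0$. Also $\pi(v)<v$ as positions, since the span of $\pi(v)$ ends no later than that of $e$.

**Step 4: solving the accesses.** We give two methods.

*Sequential method.* In each round, use (1) to solve every $v$ for which $\pi(v)$ is solved. This takes at most $F$ rounds, each a routine.

*Batch method.* Process the accesses from left to right in batches of $\lfloor L/m\rfloor$. For the $i$-th access $v$ of the current batch and $1\le j\le m$, store $g_v(j)$ at position $(i-1)m+j$ under the key $(v,j)$.

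This layout is a routine. Position $p$ computes $i=\lfloor(p-1)/m\rfloor+1$ by Instruction 2. It obtains $j$ as its rank among the positions with the same $i$. It finds $v$ by its rank among the accesses, and then evaluates $g_v(j)$. Positions not needed for an unsolved access of the batch remain unmarked.

Until the batch is solved, update all its unsolved accesses simultaneously, using the old values:

- If $\pi(v)$ is solved, solve $v$ by (1).
- Otherwise set $g_v\leftarrow g_v\circ g_{\pi(v)}$ and $\pi(v)\leftarrow\pi(\pi(v))$.

In the second case $\pi(v)$ belongs to the current batch, because it precedes $v$ and earlier batches are solved. The position with key $(v,j)$ therefore needs two table look-ups: first $j'=g_{\pi(v)}(j)$, and then $g_v(j')$. If $j'=0$, the missing match correctly returns $0$. So an update is a routine, and it preserves (1) and $\pi(v)<v$.

Suppose $v$ is $r\ge1$ pointer steps from a solved access. An update solves the access at distance $1$ and makes the pointers at larger distances skip one access. The distance of $v$ thus becomes $\lfloor r/2\rfloor$. Initially $r\le F$, so a batch takes $O(\log(F+2))$ steps. Since $\lfloor L/m\rfloor\ge L/(2m)$, there are at most $2\lceil Am/L\rceil$ batches.

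Run the two methods on separate registers, alternating their steps, and stop when either finishes.

**Step 5: errors.** Each node reads $\tau(v)=\tau(\rho(v))$. The errors are local, so one more routine computes them. The total number of steps is
$$O\Big(\log(H+2)+\min\big\{F,\ \lceil Am/L\rceil\log(F+2)\big\}\Big).$$
Proposition 1 gives Theorem 3. ∎

## Appendix F: Lower Bound Proof

Put $h=\min\{H,\lfloor L^{\varepsilon/2}\rfloor\}$, so that $\log h=\Omega_\varepsilon(\log H)$. Choose an even $N=\Theta(L/h)$ small enough for the program below to fit in $L$ tokens, and put $M=2N$. For large $L$ we have
$$2\le h\le N,\qquad L\le N^2,\qquad L^{1-\varepsilon}=O(N^{1-\varepsilon/2}).$$
The last bound uses $N=\Omega(L^{1-\varepsilon/2})$ and $1-\varepsilon\le(1-\varepsilon/2)^2$. Constants below may depend on $\varepsilon$.

**Type analysis computes powers of a map.** Given $\sigma:\{1,\dots,M\}\to\{1,\dots,M\}$, form the following program and pad it with semicolons to length $L$.

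```
struct T_1 {} ... struct T_M {}
fn g(x_(0,1): T_1, ..., x_(0,M): T_M) {
    let x_(i,v) = x_(i-1,σ(v));     for i = 1..h, and for each i, v = 1..M
    let y_v: Int = x_(h,v);         for v = 1..M
}
```

It has inference depth $h$, no field accesses, and AST depth at most an absolute constant $D_0$. Each token depends on at most one value of $\sigma$. By induction, $x_{(i,v)}$ has type $T_{\sigma^i(v)}$. The mismatch reported in the declaration of $y_v$ therefore reveals $\sigma^h(v)$.

**One layer costs $O(1)$ MPC rounds.** Give each machine $O(N^{1-\varepsilon/4})$ words, and build the weights into the local computations. A token's state takes $O(L^{1-\varepsilon})$ words, so a machine can hold $\Theta(N^{\varepsilon/4})$ states. Trees of this degree broadcast or aggregate over polynomially many machines in $O(1)$ rounds.

For each head and each pair $(p,u)$, send $X_p$ and $X_u$ to a separate machine. For each head and each $p$, use a tree whose machines know $X_p$ to find a pair $(u,X_u)$ of maximum score, and broadcast it. Every pair machine now knows whether its own $u$ is a maximizer.

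Next, count the maximizers and add their value vectors, with entries truncated to multiples of $2^{-2b-2}$. Partial sums need $O(b+\log L)$ bits per entry, so they also take $O(L^{1-\varepsilon})$ words. The resulting average is within $2^{-2b-2}$ of the head output in every entry. Distinct fractions with denominators at most $2^b$ differ by at least $2^{-2b}$, so this determines the output exactly.

The rest of the layer is computed locally. Hence $\sigma^h$ can be computed from $\sigma$ in $O(t+1)$ rounds with polynomially many machines.

**Distinguishing the cycles.** Take an instance on $N$ vertices, and number its $M$ directed edges in $O(1)$ rounds by their head and the order of that vertex's two neighbors. Let $\sigma$ send $(u,v)$ to $(v,w)$, where $w$ is the other neighbor of $v$, except that the two edges entering vertex $1$ are fixed. For any $k\ge N$, the graph is a single cycle exactly when $\sigma^k$ sends every directed edge to one of these two.

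Apply the powering procedure $j=\lceil\log N/\log h\rceil$ times, each time to its previous output. This yields $\sigma^{h^j}$ with $h^j\ge N$. The instance is thus decided in
$$O\big((t+1)\log N/\log h\big)$$
rounds. The conjecture forces $t+1=\Omega_\varepsilon(\log h)=\Omega_\varepsilon(\log H)$, which proves Theorem 4. ∎
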